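# Convolution-based Unlearnable Datasets Drive the Bayes Classifier to Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

A Convolution-based Unlearnable DAtaset (CUDA) protects training data by blurring each class with its own secret filter. The known guarantee concerns a two-class Gaussian mixture and says that some pair of filters lowers the clean accuracy of the Bayes classifier. We determine how far the accuracy falls and how much blur this takes. In the same model, every fixed pair of distinct filters brings the accuracy exponentially close to $1/2$ as the dimension $d$ grows, and no pair brings it lower. For class means $\pm\mu$ with $1\ll\|\mu\|\ll\sqrt d$, the least blur that works is $(1+o(1))\|\mu\|/\sqrt d$. We then analyze the random $k\times k$ filters used in practice, applied cyclically to $K$ Gaussian classes with any stationary covariance, with or without per-image rescaling. If the signal strength is $o(\sqrt d)$, the Bayes classifier assigns nearly all clean images to one class that depends only on the filters, so its accuracy tends to $1/K$. This condition on the signal cannot be weakened.

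## 1. Introduction

People who publish images have little control over the models that are later trained on them. Unlearnable datasets address this by perturbing the images so that a model fitted to them fails on clean inputs. The first constructions optimize additive noise against a surrogate network [2, 3, 4]. Sadasivan, Soltanolkotabi and Feizi [1] introduced CUDA, which instead convolves all images of a class with one randomly drawn filter.

Their experiments show a large loss of accuracy, but their theorem is much weaker. It treats two classes and one-dimensional filters $[a,1,a]$, and it concludes that suitable filters make the Bayes classifier strictly worse on clean data. It does not say whether the accuracy reaches chance, how much blur is needed, or whether random filters work.

In this paper, we answer these three questions. Here is an informal version of Theorems 2, 3 and 4.

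**Theorem 1 (Informal).** *Let $\tau$ be the clean accuracy of the Bayes classifier of the poisoned data.*

1. *In the model of [1], with means $\pm\mu$ and blur parameters $0\le b\le a\le\frac12$,*
$$\tfrac12\le\tau\le\tfrac12+\tfrac12\exp\Big[-\tfrac12\Big((1-2b)\sqrt{(d-1)(a^2-b^2)}-\|\mu\|\Big)_+^2\Big].$$
2. *For weak blurs and large $\|\mu\|$, the accuracy drops from $1$ to $\frac12$ at $d(a^2-b^2)=\|\mu\|^2$. The bound above therefore has the exact threshold.*
3. *For $K$ classes of stationary Gaussian images and random CUDA filters, $\tau\to1/K$ for all mixtures of a given signal strength if and only if that strength is $o(\sqrt d)$.*

## 2. Related Works

We first review other analyses of unlearnable data, and then the work on CUDA itself.

**Theory of unlearnable data.** Yu *et al.* [5] explain additive poisons as shortcuts, and Zhu *et al.* [10] study them through mutual information. He *et al.* [11] design a poison for tabular data and certify near-chance accuracy of a smoothed classifier under a spectral dominance condition. These results do not concern class-wise convolutions.

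**Class-wise linear transformations.** The closest results are Theorem 2 of [1] and Theorem 6 of Wang *et al.* [6], which adapts it to scaled rotations of point clouds. Both apply a Chernoff bound to a quadratic decision boundary for two classes, and both conclude that some transformation lowers the accuracy. Li *et al.* [7] use the model of [1] in simulations that motivate a defense. Huang *et al.* [8] point out that two classes and independent pixels are restrictive assumptions. They analyze gradients and filter correlations, without bounding the accuracy. Kim and Sandoval-Segura [9] give an empirical defense based on sharpening and frequency filtering.

**Quadratic discriminants.** The concentration of quadratic discriminant scores in high dimension is well known; see Aoshima and Yata [12]. We use this principle for test points that come from none of the training classes. We also have to handle covariances whose condition numbers diverge.

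## 3. Convolution-based Unlearnable Datasets

This section fixes notation, describes what the existing bound leaves open, and outlines our approach.

### 3.1. Preliminaries

A clean distribution $\mathcal D$ generates pairs $(x,y)$ with a uniform label $y$. The attacker chooses a convolution matrix $A_y$ for each class and publishes $(A_yx,y)$, whose law is $\tilde{\mathcal D}$. Let $\tilde P$ be the Bayes classifier of $\tilde{\mathcal D}$, and let $\tau=\tau_{\mathcal D}(\tilde P)$ be its accuracy on $\mathcal D$.

We write $\Phi$ for the standard normal distribution function, $z$ for a standard Gaussian vector in $\mathbb R^d$, and $t_+=\max(t,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

### 3.2. Limitations of existing works

Theorem 2 of [1] bounds $\tau$ by a sum of two exponential terms involving determinants and free parameters. Its final conclusion is that for each $a_{-1}$ some $a_1$ gives $\tau<\Phi(\|\mu\|)$, the clean optimum. This allows an arbitrarily small loss.

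The displayed bound in that theorem also cannot hold as printed. In the notation of [1], its exponents contain the terms $-t_j/(4\|2A\mu\pm\mathbf b\|_2\|\Lambda\|)$. Fix $d\ge2$, $\mu\ne0$, $a_{-1}=0$ and $t_1=t_2=1$, and let $a_1\to0$. Then $\|\Lambda\|\to0$ and the bound tends to $0$, whereas $\tau\ge\frac12$ by Lemma 1 below. We take from [1] the model, the diagonalization and the idea of a Chernoff bound, but none of its estimates.

### 3.3. Our approach

The spectrum of the filter $[a,1,a]$ is symmetric about $1$. Pairing opposite eigenvalues cancels the first-order effect of the blur and isolates a second-order bias toward the less blurred class. This gives the two-class bound.

For random filters, we show that the normalized score of each class converges to a number determined by its filter alone, and that these numbers are almost surely distinct. The main difficulty is that the Fourier transform of a random filter may vanish. This happens with positive probability for the parameters used in [1], and it changes the order of the score from $d$ to $d\log d$.

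## 4. Theory for CUDA

All proofs are in the Appendix.

### 4.1. Two classes

We use exactly the model of [1]. Let $d\ge2$, $y\in\{\pm1\}$ and $x\sim\mathcal N(y\mu,I)$. Let $A_y=I+a_yB$ with $a_y\in[0,\frac12]$, where $B$ has ones directly above and below the diagonal and zeros elsewhere. By exchanging the labels we may assume $a:=a_1\ge a_{-1}=:b$. Put
$$m=\|\mu\|,\qquad \Delta=(d-1)(a^2-b^2).$$

The eigenvalues of $B$ are $s_i=2\cos\frac{i\pi}{d+1}$ [13]. They are symmetric about $0$, and $\sum_is_i^2=\operatorname{Tr}B^2=2(d-1)$. We work in an orthonormal eigenbasis of $B$ and set
$$u_i=\frac1{1+as_i},\qquad v_i=\frac1{1+bs_i},\qquad g_i=u_i^2-v_i^2,\qquad h_i=u_i+v_i>0.$$
The poisoned density of class $y$ is proportional to $(\det A_y)^{-1}\exp(-\frac12\|A_y^{-1}x-y\mu\|^2)$. Hence, as in [1, Lemma 4], $\tilde P$ predicts $+1$ exactly when
$$Q(x):=\sum_ig_ix_i^2-2\sum_ih_i\mu_ix_i-2\Lambda\le0,\tag{1}$$
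where
$$\Lambda:=\log\frac{\det A_{-1}}{\det A_1}=\sum_{s_i>0}\log\frac{1-b^2s_i^2}{1-a^2s_i^2}\ \ge\ \sum_{s_i>0}(a^2-b^2)s_i^2=\Delta.\tag{2}$$

Our first lemma identifies the best outcome available to the attacker.

**Lemma 1.** *For all $\mu$, $a$ and $b$, we have $\tau\ge\frac12$.*

The next lemma controls the determinant in the moment generating function of $Q$.

**Lemma 2.** *For $0\le t\le\frac12$, we have $\prod_i(1+tg_i)\ge\exp\big((6t-4t^2)\Lambda\big)$.*

These lemmas give an explicit bound for the whole parameter range.

**Theorem 2 (Main result).** *Let $\gamma=(1-2b)\sqrt\Delta$. For all $d\ge2$, $\mu\in\mathbb R^d$ and $0\le b\le a\le\frac12$,*
$$\frac12\ \le\ \tau\ \le\ \frac12+\frac12\exp\Big(-\frac{(\gamma-m)_+^2}{2}\Big).$$
*In addition, $\tau<\Phi(m)$ whenever $\mu\neq0$ and $a\ne b$.*

For any fixed $a\ne b$ and $m=o(\sqrt d)$, this gives $\tau-\frac12\le e^{-\Omega(d)}$, whatever the direction of $\mu$. The bound is also useful in moderate dimension. For $d=3072$ and $m=2.5$ the clean optimum exceeds $99.3\%$, while $a=0.12$ and $b=0$ force $\tau<50.01\%$.

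We next show that the threshold $\gamma=m$ is exact for weak blurs.

**Theorem 3 (Sharp threshold).** *Let $d\to\infty$ and $a\to0$.*

*(a) If $m>0$ is fixed, $\sqrt d\,a\to\alpha<\infty$ and $\sqrt d\,b\to\beta$, then*
$$\tau\to\frac12\,\Phi\Big(\frac{m^2-(\alpha^2-\beta^2)}{\sqrt{m^2+(\alpha-\beta)^2}}\Big)+\frac12\,\Phi\Big(\frac{m^2+(\alpha^2-\beta^2)}{\sqrt{m^2+(\alpha-\beta)^2}}\Big).$$

*(b) If $m\to\infty$, then $\tau\to1$ when $\limsup\Delta/m^2<1$, and $\tau\to\frac12$ when $\liminf\Delta/m^2>1$.*

*Consequently, if $m\to\infty$ and $m=o(\sqrt d)$, the least $\max(a_1,a_{-1})$ that brings $\tau$ down to any fixed level in $(\frac12,1)$ is $(1+o(1))\,m/\sqrt d$.*

### 4.2. Many classes and random filters

Images now have $n\times n$ pixels and a fixed number $C$ of channels, so $d=Cn^2$. Class $y\in\{1,\dots,K\}$ has law $\mathcal N(\mu_y,\Sigma)$. The covariance is positive definite and *stationary*, meaning that it commutes with cyclic shifts of the pixels. Nothing is assumed about its condition number. The *signal strength* is
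$$m=\max_y\|\Sigma^{-1/2}\mu_y\|.$$
The means and the covariance may depend on $n$.

Filters are drawn as in [1, Section 3.3]. Fix a $k\times k$ window in $\mathbb Z^2$ containing the origin, with $k\ge2$, and fix $p_b\in(0,1]$. A *CUDA filter* $\theta$ equals $1$ at a uniformly random position $u_0$ of the window. Its other entries, which we call *free*, are independent and uniform on $[0,p_b]$. It acts on each channel by
$$(A_\theta x)(j)=\sum_u\theta(u)\,x(j+u),$$
with indices modulo $n$. The *key* consists of independent CUDA filters $\theta_1,\dots,\theta_K$, and $A_y=A_{\theta_y}$.

We treat two variants. *Without rescaling*, the attacker publishes $A_yx$. *With rescaling*, the attacker publishes $A_yx/\|A_yx\|_\infty$, and test images are rescaled in the same way. For nonnegative images this is the normalization in the algorithm of [1].

**Lemma 3.** *In both variants we may assume $\Sigma=I$. Put $w_y=A_y^{-1}x$ and $\psi(c)=\log\mathbb Ee^{c\|z\|}$. The classifier $\tilde P$ minimizes the score*
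$$L_y(x)=\|w_y-\mu_y\|^2+2\log|\det A_y|$$
*without rescaling, and the score*
$$L_y(x)=d\log\frac{\|w_y\|^2}{d}+2\log|\det A_y|+\|\mu_y\|^2-2\psi\Big(\frac{\langle w_y,\mu_y\rangle}{\|w_y\|}\Big)$$
*with rescaling. Also $|\psi(c)|\le|c|\sqrt d+c^2/2$ for all $c$, and $\psi(c)\ge c^2/2$ for $c\ge0$.*

The matrix $A_\theta$ is diagonal in the Fourier basis. Its eigenvalues, each repeated $C$ times, are the values of
$$f_\theta(\omega)=\sum_u\theta(u)e^{i\omega\cdot u}$$
on the grid $\frac{2\pi}n\mathbb Z_n^2$ in the torus $\mathbb T^2$. We call $\theta$ *regular* if $f_\theta$ has no zero on $\mathbb T^2$, and *singular* otherwise. A zero $\zeta$ is *nondegenerate* if the real $2\times2$ Jacobian $Df_\theta(\zeta)$ is invertible.

Write $\langle F\rangle$ for the average of a function $F$ over $\mathbb T^2$. Define $M(\theta)=\langle\log|f_\theta|^2\rangle$ and
$$\big(\ell_n(\theta),\,G(\theta)\big)=\begin{cases}\big(1,\ \langle|f_\theta|^{-2}\rangle\big)&\text{if $\theta$ is regular},\\[4pt]\Big(\log n,\ \dfrac1{2\pi}\displaystyle\sum_{f_\theta(\zeta)=0}\frac1{|\det Df_\theta(\zeta)|}\Big)&\text{if $\theta$ is singular}.\end{cases}$$
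These quantities describe the terms of the score.

**Lemma 4.** *Let $\theta$ be a CUDA filter independent of $z$. Almost surely $A_\theta$ is invertible and all zeros of $f_\theta$ are nondegenerate, so $0<G(\theta)<\infty$. For deterministic vectors $\nu$ with $\|\nu\|=o(\sqrt d)$, the following limits hold in probability as $n\to\infty$:*
$$\frac2d\log|\det A_\theta|\to M(\theta),\qquad\frac{\|A_\theta^{-1}\nu\|^2}{d\,\ell_n(\theta)}\to0,\qquad\frac{\|A_\theta^{-1}z\|^2}{d\,\ell_n(\theta)}\to G(\theta).$$

With rescaling, put $H=Ge^M$. Without rescaling, put $H=G+M$ for regular filters and $H=G$ for singular filters. The next lemma rules out ties between classes.

**Lemma 5.** *In both variants, $\mathbb P(H(\theta)=h)=0$ for every $h\in\mathbb R$.*

If the key contains a regular filter, let $y^*$ be the class that minimizes $H(\theta_y)$ among the regular filters. Otherwise let $y^*$ minimize $H(\theta_y)$ among all classes. By Lemma 5, $y^*$ is almost surely unique. It does not depend on $n$, on $\Sigma$ or on the means.

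**Theorem 4 (Random filters).** *Fix $K\ge2$, $k\ge2$ and $p_b\in(0,1]$, and let $n\to\infty$. The following hold in both variants.*

*(a) If $m=o(\sqrt d)$, then for every class $j$,*
$$\mathbb P_{x\sim\mathcal N(\mu_j,\Sigma)}\big(\tilde P(x)=y^*\big)\to1$$
*in probability over the key. In particular, $\tau\to1/K$ in probability.*

*(b) If $\liminf m/\sqrt d>0$, there are mixtures of signal strength $m$ for which $\tau\to1$ on a set of keys of positive probability.*

*(c) If $m/\sqrt{d\log d}\to\infty$, then for the same mixtures $\tau\to1$ in probability.*

Part (a) includes both settings used in [1], namely $(k,p_b)=(3,0.3)$ and $(9,0.06)$. It also includes mixtures whose clean Bayes accuracy tends to $1$, since that only requires the distances between the whitened means to diverge. Part (b), applied along a subsequence, shows that the condition $m=o(\sqrt d)$ is necessary.

**Limitations and future directions.** Like the theorem of [1], our results concern the Bayes classifier of the poisoned distribution. They do not cover trained networks or adaptive defenses such as [7, 9]. In Section 4.1, for example, a defender who knows the model can recover $A_y$ from the class covariance $A_y^2$. Theorems 2 and 3 use zero padding, as in [1], while Theorem 4 uses cyclic convolution and gives no rate. A quantitative version of Theorem 4 with zero padding remains open.

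## A. Appendix

### A.1. Proof for Lemma 1

Change the signs of basis vectors so that all $\mu_i\ge0$. The vector $(|x_i|)_i$ has the same law under both labels. Given this vector and the label $y$, the signs of the $x_i$ are independent, and $x_i>0$ with probability $1/(1+e^{-2y\mu_i|x_i|})$. This probability is at least as large for $y=1$ as for $y=-1$.

We can therefore couple $x\sim\mathcal N(\mu,I)$ and $x'\sim\mathcal N(-\mu,I)$ so that $|x_i|=|x_i'|$ and $x_i\ge x_i'$ for all $i$. Since $h_i\mu_i\ge0$, (1) gives $Q(x)\le Q(x')$. Hence
$$\tau=\tfrac12+\tfrac12\big[\mathbb P(Q(x)\le0)-\mathbb P(Q(x')\le0)\big]\ge\tfrac12.\qquad\square$$

### A.2. Proof for Lemma 2

An eigenvalue $s_i=0$ contributes the factor $1$. Consider a pair $\pm s$ with $s>0$. Put $\alpha=as$ and $\beta=bs$, so $0\le\beta\le\alpha<1$. The two values of $g_i$ are $g_\pm=(1\pm\alpha)^{-2}-(1\pm\beta)^{-2}$. Let
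$$X=1-\alpha^2,\qquad Y=1-\beta^2,\qquad\delta=Y-X,\qquad r=Y/X\ge1.$$
Direct computation gives
$$g_++g_-=\frac{\delta\,(4X+4Y-2XY)}{X^2Y^2},\qquad g_+g_-=-\frac{(\alpha-\beta)^2\big(4-(\alpha+\beta)^2\big)}{X^2Y^2}.\tag{3}$$
We have $XY\le X$. Also $\alpha-\beta\le\alpha(1-\beta)\le(\alpha+\beta)Y$, so $(\alpha-\beta)^2\le\delta Y$.

Set $p=2t$ and $q=4t(1-t)$, which both lie in $[0,1]$. Then
$$\begin{aligned}(1+tg_+)(1+tg_-)&\ge1+\frac{\delta\,(pX+qY)}{X^2Y^2}\\&\ge1+(r-1)(p+qr)\\&\ge\big(1+p(r-1)\big)\big(1+q(r-1)\big)\ \ge\ r^{p+q}.\end{aligned}$$
The second step uses $Y\le1$, the third uses $1+p(r-1)\le r$, and the last is Bernoulli's inequality. Now multiply over all pairs, and use (2) and $p+q=6t-4t^2$. $\square$

### A.3. Proof for Theorem 2

The lower bound is Lemma 1. The upper bound is trivial if $\gamma\le m$, so assume $\gamma>m$. Then $b<\frac12$. Put
$$V=\frac1{1-2b},\qquad\lambda=\frac{\gamma-m}{2\gamma}\in(0,\tfrac12],\qquad t=\frac{\lambda}{V^2}\le\lambda.$$
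Since $v_i\le V$, we have $1+tg_i\ge1-tv_i^2\ge1-\lambda>0$. For $x\sim\mathcal N(\mu,I)$, Markov's inequality and a Gaussian integral in each coordinate give
$$\mathbb P(Q\le0)\le\mathbb Ee^{-tQ/2}=\frac{e^{t\Lambda}}{\prod_i(1+tg_i)^{1/2}}\exp\Big(\frac12\sum_i\mu_i^2\Big[\frac{(1+th_i)^2}{1+tg_i}-1\Big]\Big).$$
By Lemma 2 and (2), the prefactor is at most $e^{-2t(1-t)\Lambda}\le e^{-2\lambda(1-\lambda)\gamma^2}$.

To bound the bracket, write $1+th_i=(1+tv_i)+tu_i$ and $1+tg_i=(1-tv_i^2)+tu_i^2$. The Cauchy–Schwarz inequality gives
$$\frac{(1+th_i)^2}{1+tg_i}-1\le\frac{(1+tv_i)^2}{1-tv_i^2}+t-1=\frac{t(1+v_i)^2}{1-tv_i^2}\le\frac{4\lambda}{1-\lambda}.$$
Therefore
$$\log\mathbb P(Q\le0)\le\frac{2\lambda m^2}{1-\lambda}-2\lambda(1-\lambda)\gamma^2=(\gamma-m)\Big(\frac{2m^2}{\gamma+m}-\frac{\gamma+m}2\Big)\le-\frac{(\gamma-m)^2}2,$$
where the last step uses $2m^2/(\gamma+m)\le m$. Bounding the accuracy on class $-1$ by $1$ proves the upper bound.

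Finally, let $\mu\ne0$ and $a\ne b$. Then $g_1\ne0$, so some $x$ satisfies both $\sum_ig_ix_i^2\ne0$ and $\mu^\top x\ne0$. For large $R$, the function $Q$ has the same sign near $Rx$ and near $-Rx$. Thus $\tilde P$ differs from the clean Bayes rule $\operatorname{sign}(\mu^\top x)$ on a nonempty open set. That rule is the unique optimum up to null sets and has accuracy $\Phi(m)$. Hence $\tau<\Phi(m)$. $\square$

### A.4. Proof for Theorem 3

Substituting $x=y\mu+z$ in (1) gives
$$Q=E_y+\sum_ig_i(z_i^2-1)+\sum_ic_iz_i,$$
where $c_i=2(yg_i-h_i)\mu_i$ and $E_y=\sum_ig_i-2\Lambda+\sum_i(g_i-2yh_i)\mu_i^2$.

Uniformly in $i$, we have $h_i=2+O(a)$ and, by the mean value theorem, $g_i=-2(a-b)s_i(1+O(a))$. Equations (2) and (3) give $\Lambda=\Delta(1+O(a))$ and $\sum_ig_i=6\Delta(1+O(a))$. Put $\sigma^2=m^2+(d-1)(a-b)^2$. Then
$$E_y=4\Delta(1+O(a))-4ym^2(1+O(a)),$$
$$\sigma_y^2:=\operatorname{Var}Q=2\sum_ig_i^2+\sum_ic_i^2=16\sigma^2(1+O(a)).$$

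Let $\bar g_i=g_i/\sigma_y$ and $\bar c_i=c_i/\sigma_y$. Then $\max_i|\bar g_i|=O(d^{-1/2})$. For fixed real $t$, the logarithm of the moment generating function of $(Q-E_y)/\sigma_y$ is therefore
$$\sum_i\Big[-\tfrac12\log(1-2t\bar g_i)-t\bar g_i+\frac{t^2\bar c_i^2}{2(1-2t\bar g_i)}\Big]=\frac{t^2}2+o(1).$$
So the distribution function of $(Q-E_y)/\sigma_y$ converges uniformly to $\Phi$, and
$$\tau=\tfrac12\Phi(-E_1/\sigma_1)+\tfrac12\Phi(E_{-1}/\sigma_{-1})+o(1).$$

Part (a) follows by substitution. For (b), note that $\sigma^2\le m^2+\Delta$. Hence $E_{-1}/\sigma_{-1}\to\infty$, while $-E_1/\sigma_1$ tends to $+\infty$ in the first case and to $-\infty$ in the second.

For the last claim, fix $\varepsilon\in(0,1)$. Every sequence with $b\le a\le(1-\varepsilon)m/\sqrt d$ falls under the first case of (b). The choice $a=(1+\varepsilon)m/\sqrt d$, $b=0$ falls under the second. $\square$

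### A.5. Proof for Lemma 3

The poisoned density of class $y$ is
$$\tilde p_y(x)\propto|\det A_y|^{-1}\exp\big(-\tfrac12\|\Sigma^{-1/2}(A_y^{-1}x-\mu_y)\|^2\big).$$
Without rescaling, $\tilde P$ maximizes $\tilde p_y(x)$. With rescaling, an image carries the same information as the ray through it. By polar coordinates, $\tilde P$ then maximizes $\int_0^\infty r^{d-1}\tilde p_y(rx)\,dr$.

The matrix $\Sigma^{-1/2}$ commutes with every $A_y$. Replacing $x$ and $\mu_y$ by $\Sigma^{-1/2}x$ and $\Sigma^{-1/2}\mu_y$ therefore reduces both rules to the case $\Sigma=I$. The first score is now immediate. For the second, the substitution $R=r\|w_y\|$ shows that the integral is proportional to
$$|\det A_y|^{-1}\,\|w_y\|^{-d}\,e^{-\|\mu_y\|^2/2}\int_0^\infty R^{d-1}e^{-R^2/2}\,e^{R\langle w_y,\mu_y\rangle/\|w_y\|}\,dR.$$
The function $R^{d-1}e^{-R^2/2}$ is proportional to the density of $\|z\|$, which gives the stated score.

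Jensen's inequality and Gaussian concentration for the $1$-Lipschitz function $\|z\|$ give
$$c\,\mathbb E\|z\|\le\psi(c)\le c\,\mathbb E\|z\|+c^2/2,$$
and $\mathbb E\|z\|\le\sqrt d$. For $c\ge0$, the inequality $\|z\|\ge z_1$ gives $\psi(c)\ge c^2/2$. $\square$

### A.6. Proof for Lemma 4

We condition on $u_0$ and write $f=f_\theta$ and $A=A_\theta$.

**Small values of $f$.** Let $s(\omega)=\max(|\sin\omega_1|,|\sin\omega_2|)$, which vanishes only on $\Omega_0=\{0,\pi\}^2$. For every $\omega$ and $t>0$,
$$\mathbb P(|f(\omega)|\le t)\le\frac{2t}{p_b},\qquad\mathbb P(|f(\omega)|\le t)\le\frac{\pi t^2}{p_b^2\,s(\omega)}.\tag{4}$$
For the first bound, condition on all free entries but one. Then $f(\omega)$ is uniform on a segment of length $p_b$.

For the second, note that the window has a row and a column that avoid $u_0$. So in each coordinate direction $j\in\{1,2\}$ there are two adjacent free entries. Given all other entries, $f(\omega)$ is uniform on a parallelogram of area $p_b^2|\sin\omega_j|$. Choosing the better direction proves (4).

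By the first bound, almost surely $A$ is invertible and $f$ has no zero in $\Omega_0$.

**Nondegenerate zeros.** The same two entries show that $(\theta,\omega)\mapsto f_\theta(\omega)\in\mathbb C$ is a submersion for $\omega\notin\Omega_0$. The parametric transversality theorem [14, Ch. 2, §3] states that if $0$ is a regular value of a smooth map $F(\theta,\omega)$, then it is a regular value of $F(\theta,\cdot)$ for almost every $\theta$. So almost surely all zeros of $f$ are nondegenerate. By compactness there are finitely many.

**The determinant.** The quantity $\frac2d\log|\det A|$ is the grid average of $2\log|f|$. For $\varepsilon>0$ write
$$\log|f|=\log\max(|f|,\varepsilon)-\big(\log(\varepsilon/|f|)\big)_+.$$
The first term is continuous, so its grid average converges to its torus average. By (4), the second term has expectation at most $2\varepsilon/p_b$ at every $\omega$. The same bound holds for its grid and torus averages. Letting $\varepsilon\to0$ proves the first limit.

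**A good event.** For $\eta\in(0,1)$, let $\mathcal E_{\eta,n}$ be the event that

- $|f(\omega)|\ge\eta$ at every $\omega\in\mathbb T^2$ with $s(\omega)\le\eta$, and
- $|f(\omega)|\ge\eta/n$ at every grid point with $s(\omega)>\eta$.

The probability of the first condition tends to $1$ as $\eta\to0$, because $f$ is continuous and almost surely nonzero on $\Omega_0$. By (4) and a union bound, the second fails with probability at most $\pi\eta/p_b^2$. Thus $\inf_n\mathbb P(\mathcal E_{\eta,n})\to1$ as $\eta\to0$. It therefore suffices to prove the other two limits on $\mathcal E_{\eta,n}$ for fixed $\eta$. On this event $\|A^{-1}\|\le n/\eta$.

**The vector $\nu$.** At every grid point, (4) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_{\eta,n}}|f(\omega)|^{-2}\big]\le\eta^{-2}+\int_1^{n^2/\eta^2}\frac{\pi\,dr}{p_b^2\,\eta\,r}=O_\eta(\log n).$$
By Parseval's identity,
$$\mathbb E\big[\mathbf 1_{\mathcal E_{\eta,n}}\|A^{-1}\nu\|^2\big]=O_\eta(\|\nu\|^2\log n)=o(d\log n).$$
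Markov's inequality gives the second limit for singular filters. For regular filters it follows from $\|A^{-1}\|\le1/\min_{\mathbb T^2}|f|$.

**The vector $z$.** Let $J_n$ be the grid average of $|f|^{-2}$. Given $\theta$, the variable $\|A^{-1}z\|^2/d$ has mean $J_n$ and variance at most $2\|A^{-1}\|^2J_n/d$. If $\theta$ is regular, then $J_n\to G(\theta)$ and the variance tends to $0$.

Now fix a singular $\theta$ with nondegenerate zeros. Constants may depend on $\theta$ and $\eta$. Let $\rho(\omega)$ be the distance from $\omega$ to the zero set. Then $|f|$ is comparable to $\rho$, and the gradient of $|f|^{-2}$ is $O(\rho^{-3})$. Near a zero $\zeta$,
$$|f(\omega)|^{-2}=\|Df(\zeta)(\omega-\zeta)\|^{-2}+O(\rho^{-1}).$$

There are $O(1)$ grid points with $\rho\le10/n$, and on $\mathcal E_{\eta,n}$ each contributes at most $\eta^{-2}$ to $J_n$. At every other grid point, replace $|f|^{-2}$ by its average over the grid cell centered there. The total error is $O\big(n^{-1}\int_{\rho>5/n}\rho^{-3}\,d\omega\big)=O(1)$. The union of these cells lies between $\{\rho>15/n\}$ and $\{\rho>5/n\}$.

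For an invertible $2\times2$ matrix $D$, computing the area of the ellipse $\{w:\|Dw\|\le1\}$ in polar coordinates gives
$$\int_0^{2\pi}\|D(\cos\phi,\sin\phi)^\top\|^{-2}\,d\phi=\frac{2\pi}{|\det D|}.$$
Integrating in polar coordinates around each zero, we obtain on $\mathcal E_{\eta,n}$
$$J_n=\frac1{4\pi^2}\sum_\zeta\frac{2\pi\log n}{|\det Df(\zeta)|}+O(1)=G(\theta)\log n+O(1).$$
The variance is at most $2\eta^{-2}J_n=O(\log n)$. Chebyshev's inequality gives the third limit. $\square$

### A.7. Proof for Lemma 5

Fix $u_0$, and let $\mathcal A$ be the affine space of all real filters with $\theta(u_0)=1$. The law of $\theta$ has a density on $\mathcal A$. We show that the level sets of $H$ are null, first among regular filters and then among singular ones.

**Regular filters.** These form an open set $U\subset\mathcal A$, on which $G$ and $M$ are real analytic. A filter whose entries sum to $0$ is singular, so $U\ne\mathcal A$. Since $\mathcal A$ is connected, each component of $U$ has a singular boundary point $\theta'$.

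If $f_{\theta'}(\zeta)=0$, then $|f_{\theta'}(\omega)|=O(\|\omega-\zeta\|)$. Because the torus is two-dimensional, this gives $\langle|f_{\theta'}|^{-2}\rangle=\infty$. By Fatou's lemma, $G(\theta)\to\infty$ as $\theta\to\theta'$ within $U$.

Mahler's inequality [15], for a polynomial of degree at most $k-1$ in each of two variables, states that
$$\sum_u|\theta(u)|\le4^{k-1}\exp\langle\log|f_\theta|\rangle.$$
So $M$ is finite and bounded below on $\mathcal A$. Hence $H(\theta)\to\infty$ as $\theta\to\theta'$ in both variants, and $H$ is nonconstant on each component of $U$. The level sets of a nonconstant real analytic function on a connected open set are null [16], and $U$ has countably many components.

**Singular filters.** We use a deformation that leaves the zeros of $f_\theta$ in place. Write $\theta=\theta^++\theta^-$, where $\theta^+$ is even and $\theta^-$ is odd under reflection through the center $c$ of the window. Then
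$$f_\theta(\omega)=e^{i\omega\cdot c}\big(F_+(\omega)+iF_-(\omega)\big),$$
where $F_\pm$ are real analytic, real valued, and linear in $\theta^\pm$.

If $u_0=c$, let $\mathcal A_0=\mathcal A$; in this case $\theta^+(u_0)=1$ and $\theta^-(u_0)=0$. Otherwise let $\mathcal A_0$ be the open subset of $\mathcal A$ on which both $\theta^\pm(u_0)$ are positive. Since $p_b\le1$, a CUDA filter lies in $\mathcal A_0$ almost surely. For $\kappa>0$ define
$$\Gamma_\kappa\theta=\frac{\theta^++\kappa\theta^-}{N_\kappa},\qquad N_\kappa=\theta^+(u_0)+\kappa\,\theta^-(u_0).$$
These maps are diffeomorphisms of $\mathcal A_0$, and $\Gamma_\kappa\Gamma_{\kappa'}=\Gamma_{\kappa\kappa'}$.

Let $W\subset\mathcal A_0$ be the set of singular filters whose zeros are all nondegenerate. The map $\Gamma_\kappa$ preserves the zeros and multiplies the Jacobian determinant at each of them by $\kappa/N_\kappa^2$. So it preserves $W$, and for $\theta\in W$,
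$$G(\Gamma_\kappa\theta)=G(\theta)\frac{N_\kappa^2}{\kappa},\qquad(Ge^M)(\Gamma_\kappa\theta)=G(\theta)\exp\big\langle\log(\kappa^{-1}F_+^2+\kappa F_-^2)\big\rangle.$$

Both expressions are strictly convex in $\log\kappa$. For the first, this follows from $\theta^+(u_0)>0$. For the second, a nondegenerate zero prevents either of $F_\pm$ from vanishing identically. So $F_+F_-\ne0$ almost everywhere, and there the integrand is strictly convex in $\log\kappa$.

Let $Z=\{\theta\in W:H(\theta)=h\}$. By strict convexity, for each $\theta\in\mathcal A_0$ at most two values of $\kappa$ satisfy $\Gamma_\kappa\theta\in Z$. By Fubini's theorem, $\Gamma_\kappa^{-1}Z$ is null for almost every $\kappa$. Since $\Gamma_\kappa$ is a diffeomorphism, $Z$ is null. Singular filters outside $W$ have probability zero by Lemma 4. $\square$

### A.8. Proof for Theorem 4

By Lemma 3 we take $\Sigma=I$. Let $x=\mu_j+z$ be a clean image of class $j$.

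**Part (a).** Lemma 4, the triangle inequality and $m=o(\sqrt d)$ give, for every $y$,
$$\frac{\|w_y\|^2}{d\,\ell_n(\theta_y)}\to G(\theta_y),\qquad\frac{\|w_y-\mu_y\|^2}{d\,\ell_n(\theta_y)}\to G(\theta_y)$$
in probability. By Lemma 3, the last two terms of the rescaled score are at most $2m^2+2m\sqrt d=o(d)$ in total absolute value.

Put $R_y=L_y(x)/d$ without rescaling, and $R_y=\exp(L_y(x)/d)$ with rescaling. In both variants $\tilde P$ minimizes $R_y$. Together with the first limit in Lemma 4, the estimates above give
$$R_y/\ell_n(\theta_y)\to H(\theta_y)\quad\text{in probability.}$$

Thus $R_y$ has a finite limit for a regular filter. For a singular filter it grows like $H(\theta_y)\log n$, with $H(\theta_y)>0$. The values $H(\theta_y)$ are almost surely distinct, by independence and Lemma 5. Hence $\mathbb P(\tilde P(x)\ne y^*)\to0$, where the probability is over the key and $z$. Markov's inequality gives the statement conditional on the key. The accuracy therefore tends to $1$ on class $y^*$ and to $0$ on every other class, so $\tau\to1/K$.

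**The mixtures for (b) and (c).** Let $e_y$ be the unit vector that is proportional to $\cos(2\pi yr/n)$ on row $r$ of the first channel and vanishes on the other channels. These vectors are orthonormal for $n>2K$. Take $\mu_y=me_y$, and write $c_y=\langle w_y,\mu_y\rangle/\|w_y\|$.

**Part (b).** We have $d=O(m^2)$, and the constants below depend only on this bound. For small $\varepsilon>0$, consider the keys in which every filter has $u_0=0$ and free entries summing to at most $\varepsilon$. These keys have positive probability. For them,
$$\|A_y^{-1}-I\|\le2\varepsilon,\qquad\big|\log|\det A_y|\big|\le2\varepsilon d.$$
With probability tending to $1$, we have $m/2\le\|x\|=O(m)$ and $|\langle z,e_y\rangle|\le\varepsilon m$ for all $y$. Assume this, and let $y\ne j$.

Without rescaling, $L_y-L_j=2m^2+O(\varepsilon m^2)$.

With rescaling, the first three terms of $L_y$ and $L_j$ differ by $O(\varepsilon d)$. Moreover $|c_y|=O(\varepsilon m)$, while $c_j\ge c_0m$ for a constant $c_0>0$. The bounds on $\psi$ give $L_y-L_j\ge c_0^2m^2-O(\varepsilon m^2)$.

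For a sufficiently small fixed $\varepsilon$, both differences are positive. So $\tau\to1$ for all these keys.

**Part (c).** Put $t_y=1/f_{\theta_y}(0)\in(0,1]$. The frequencies of $e_j$ tend to $0$, so $\|A_y^{-1}e_j-t_ye_j\|\to0$. By Lemma 4, $\|A_y^{-1}z\|/m\to0$ and $m^{-2}\log|\det A_y|\to0$ in probability. In particular $\|w_y/m-t_ye_j\|\to0$ in probability.

Without rescaling, $L_j/m^2\to(1-t_j)^2<1$, while $L_y/m^2\to1+t_y^2$ for $y\ne j$.

With rescaling, $c_j/m\to1$ and $c_y/m\to0$ for $y\ne j$. The first three terms of $L_y$ and $L_j$ differ by $o(m^2)$ in probability. The bounds on $\psi$ then give $L_y-L_j\ge m^2/2$ with probability tending to $1$.

In both variants $\tilde P(x)=j$ with probability tending to $1$, so $\tau\to1$ in probability. $\square$
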